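# Universal Support Lists for Mixed-Integer Quadratic Programs of Fixed Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex quadratic programs with bounded variables, a limit $K$ on the number of positive variables, and minimum transaction levels. The objective is a separable function plus a factor term, and the factors and constraints together have fixed rank $d$. We assume that each minimum level is at most a fixed fraction $\alpha<1$ of the upper bound, and that no variable has both a minimum level and a diagonal quadratic term. Suppose that $\lceil d/2\rceil$ variables may be exempted from the combinatorial constraints. We construct in polynomial time a single list of supports that serves every $K$, every right-hand side and every factor covariance: some listed support carries a point that satisfies the linear constraints exactly and is at least as good as the mixed-integer optimum. With one exemption fewer, the list may have to be exponentially long, and the problem is NP-hard.

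## 1 Introduction.

Bienstock [4] developed a branch-and-cut algorithm for a family of portfolio problems called **QMIP**. With the factor structure and the minimum transaction levels written out, these problems read

$$\min\ \ x^TDx+c^Tx+(Fx)^TM(Fx)$$

subject to

$$Ax\le b \tag{1}$$

$$|supp(x)|\le K \tag{2}$$

$$x_j\in\{0\}\cup[\alpha_j,u_j],\qquad 1\le j\le n. \tag{3}$$

Here $D$ is nonnegative and diagonal, $M$ is positive semidefinite, $0\le\alpha_j<u_j<\infty$, and the data are rational. Problems with $D=0$ are called *compact*. The matrices $A$ and $F$ have few rows, and may be dense and badly conditioned. We let $G$ be a $d\times n$ matrix, with columns $G_j$, whose rows span those of $A$ and $F$. We write $\phi_j(t)=D_{jj}t^2+c_jt$ and $\phi(x)=\sum_j\phi_j(x_j)$.

Two observations in [4] motivate this paper. First, the relaxation of a compact problem leaves only about $d$ variables strictly between their bounds, and yet three rows make the problem NP-hard. The trouble lies in deciding which variables belong at the bounds. Second, one data set is solved many times, with different right-hand sides and different values of $K$. We ask how many sets of variables really have to be examined, and whether they can be written down in advance.

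### 1.1 Structure of the solutions

Throughout, $d\ge1$ and a rational $0\le\alpha<1$ are fixed, and we assume

$$\alpha_j\le\alpha u_j\quad\text{and}\quad \alpha_jD_{jj}=0,\qquad\text{all } j. \tag{4}$$

This covers all problems without minimum levels, and all compact problems whose levels are bounded away from the upper bounds.

A *pattern* is a pair $(T,E)$ of disjoint index sets. A point $x$ *fits* it if $\alpha_j\le x_j\le u_j$ on $T$, $0\le x_j\le u_j$ on $E$, and $x_j=0$ elsewhere. A *solution with $g$ exceptions* is a point that satisfies (1) and fits a pattern with $|T|\le K$ and $|E|\le g$. Without minimum levels, this just means that $K+g$ variables may be positive.

**Theorem 1.1** *Assume (4), with $d$ and $\alpha$ fixed. From $G$, $\phi$ and the bounds one can construct in polynomial time a list of $n^{O(1)}$ patterns, each with $|E|\le\lceil d/2\rceil$, with the following property. For every $x$ satisfying (3) there are a listed pattern with $|T|\le|supp(x)|$ and a point $x'$ fitting it such that*

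$$Gx'=Gx\quad\text{and}\quad\phi(x')\le\phi(x).$$

*If $D=0$ and $c$ is in the row space of $G$, then $\lceil d/2\rceil$ can be replaced by $\lfloor d/2\rfloor$.*

The list does not depend on $b$, $K$ or $M$, and the bound on its length does not depend on the size or conditioning of the numbers. Since $Gx$ is preserved exactly, one list serves the whole efficient frontier. It also serves any objective term or constraint that depends on $Gx$ alone, convex or not.

**Corollary 1.2** *Under the same assumptions, a polynomial-time algorithm either correctly reports that QMIP is infeasible, or returns a solution with $\lceil d/2\rceil$ exceptions whose value is no larger than that of any feasible solution.*

*Proof.* For each listed pattern with $|T|\le K$, minimize the objective over the points that fit it and satisfy (1). These are convex quadratic programs, solvable in polynomial time [12]. Return the best point found, if there is one. ∎

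### 1.2 Difficulty of doing better

The number of exceptions is best possible for every $d$. Either of the two combinatorial constraints suffices for NP-hardness.

**Theorem 1.3** *Let $d=m+r\ge1$ with $m,r\ge0$, and let $g=\lceil d/2\rceil$. The following hold already for $D=0$ and $u_j=1$.*

1. *For every $k\ge1$ there are data with $n=2kg$ and all $\alpha_j=0$ such that any list with the property in Theorem 1.1, and with $|E|<g$ in every pattern, has at least $\binom{2k}{k}/g$ patterns.*
2. *When $A$ has $m$ rows and $F$ has $r$ rows, it is NP-hard to distinguish instances with a feasible solution of value at most a given number from instances with no such solution even with $g-1$ exceptions. This holds with all $\alpha_j=0$. It also holds with $K=n$ and all $\alpha_j=\alpha$, for each fixed rational $0<\alpha<1$.*

Earlier guarantees of this kind come from basic solutions or from the Shapley–Folkman lemma, and lose about one variable per row; see [14]. For ridge-regularized problems of rank $r$, the support bound is $K+r+2$ in [1]. For ridge regression it is $K+r-1$ in [15], where it is shown to be tight for the relaxation. Such a loss is unavoidable when one compares with the relaxation of [4]. For instance, the system $x_j\ge1/d$, $1\le j\le d$, is consistent with $\sum_jx_j\le1$ but needs $d$ positive variables.

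Bienstock and Chen [5] keep the cardinality bound and instead allow small violations of the linear constraints. The exact method of [6] has a running time that depends on the magnitudes of the entries. Hardness of exact solution with very few rows is known [4], [6], [9], and our first gadget adapts the reduction in [4].

The closest idea to ours is in the work of Bazgan et al. [3]. They use majority tournaments to show that small approximate Pareto sets exist that are exact in half of the objectives. We too use the fact that an error vector or its negative has a favorable sign in at least half of the coordinates.

The exponent in Theorem 1.1 is very large, whereas the relaxations cited above take time polynomial in the rank. Our results locate the boundary of polynomial solvability, and we make no claim of practical efficiency.

## 2 Reduction to subset sums.

We first need a description of basic solutions that does not involve the right-hand side. Let $I$ index independent columns of a matrix, and let column $j\notin I$ lie in their span. There is a unique vector in the kernel that is supported on $I\cup\{j\}$ and has entry 1 at $j$. The *lexicographic rule* for $I$ puts variable $j$ at its lower bound if the first nonzero entry of this vector is positive, and at its upper bound otherwise.

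**Lemma 2.1** *A feasible system of linear equations with finite lower and upper bounds has a column basis $I$ and a solution in which all variables outside $I$ obey the lexicographic rule for $I$.*

*Proof.* Minimize $\sum_j\tau^jz_j$ and take an optimal basis. If $\tau>0$ is small enough, every nonbasic reduced cost has the sign of the first nonzero entry of the corresponding kernel vector. ∎

The following statement about subset sums is the core of the paper. It is proved in Sections 3 and 4.

**Theorem 2.2** *Fix integers $p\ge2$, $q\ge1$ and a rational $0<\delta<1$. Given $v_1,\dots,v_n\in\mathbb Q^p$, each with last coordinate 1, one can construct in polynomial time a family $\mathcal S$ of $n^{O(1)}$ index sets with the following property.*

*Let $S$ be any index set, and let $\Phi:\mathbb R^p\to\mathbb R^q$ and $h:\mathbb R^p\to\mathbb R$ be any linear maps. Call $j$ high if $h(v_j)\ge0$, and low otherwise. Then there are $S'\in\mathcal S$ with $|S'|=|S|$ and $y\in[-\delta,\delta]^n$ such that*

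$$\sum_{j\in S}\Phi v_j=\sum_{j\in S'}\Phi v_j+\sum_jy_j\Phi v_j. \tag{5}$$

*Moreover, each $j$ with $y_j\ne0$ is of one of the following kinds, and at most $\lfloor q/2\rfloor$ are of kinds (c) and (d).*

- *(a) $j$ is high, $j\in S'$ and $y_j<0$.*
- *(b) $j$ is low, $j\in S'$ and $y_j>0$.*
- *(c) $j$ is high, $j\notin S'$ and $y_j>0$.*
- *(d) $j$ is low, $j\in S'$ and $y_j<0$.*

In the application, a high variable has room to decrease and a low variable has room to increase. Thus only (c) and (d) create exceptions. To reach this setting we enumerate the faces of a hyperplane arrangement, a familiar device in low-rank problems [10].

*Proof of Theorem 1.1.* Put $\delta=(1-\alpha)/2$. Let $x$ satisfy (3), and let $S=supp(x)$. Let $x^*$ minimize $\phi$ among the points that fit $(S,\emptyset)$ and satisfy $Gx^*=Gx$. By the optimality conditions there is $\lambda^*\in\mathbb R^d$ such that, for $j\in S$ with $D_{jj}>0$, the value $x_j^*$ is the point of $[\alpha_j,u_j]$ nearest to

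$$\frac{\lambda^TG_j-c_j}{2D_{jj}} \tag{6}$$

at $\lambda=\lambda^*$. Next apply Lemma 2.1 to the variables $j\in S$ with $D_{jj}=0$, with columns $(G_j,c_j)$. Without changing $Gx^*$ or $\phi(x^*)$, we may assume that these variables obey the lexicographic rule for a set $I$ with $|I|\le d+1$.

Introduce a parameter $\theta=(\lambda,x_I)$, padded to length $2d+1$, and let $\theta^*=(\lambda^*,x_I^*)$. For *every* $j$ define an affine function $\ell_j(\theta)$ as follows.

- If $D_{jj}>0$, take $\alpha_j$, the expression (6), or $u_j$, according as (6) at $\lambda^*$ lies below, in, or above $[\alpha_j,u_j]$.
- If $j\in I$, take the corresponding coordinate of $\theta$.
- Otherwise take the bound given by the lexicographic rule for $I$, or $u_j$ if $(G_j,c_j)$ is not spanned by the columns in $I$.

Then $\ell_j(\theta^*)\in[\alpha_j,u_j]$ for all $j$, and $\ell_j(\theta^*)=x_j^*$ on $S$. The functions $\ell_j$ are determined by $I$ and by the position of $\lambda^*$ relative to at most $2n$ hyperplanes in $\mathbb R^d$. So there are $O(n^{2d+1})$ possibilities, and we enumerate them all.

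For each possibility, let $v_j$ consist of the coefficients of the quadratic map

$$\theta\mapsto\bigl(G_j\ell_j(\theta),\ \phi_j(\ell_j(\theta)),\ (1-\delta)\ell_j(\theta)-\alpha_j\bigr),$$

followed by a 1. Its length $p$ depends only on $d$. Construct $\mathcal S$ with $q=d+1$, and list all patterns $(S'\setminus E,E)$ with $S'\in\mathcal S$ and $|E|\le\lfloor q/2\rfloor=\lceil d/2\rceil$.

To check the list, let $\Phi$ evaluate the first $d+1$ components of the map at $\theta^*$, and let $h$ evaluate the last component. Both are linear in the coefficients. Obtain $S'$ and $y$ from Theorem 2.2. Put $t_j=1+y_j$ on $S'$ and $t_j=y_j$ elsewhere, and set $x_j'=t_j\ell_j(\theta^*)$. Let $E$ consist of the indices of kinds (c) and (d).

For kind (a) we have $\alpha_j\le(1-\delta)\ell_j(\theta^*)\le x_j'\le u_j$. For kind (b) we have $(1-\delta)\ell_j(\theta^*)<\alpha_j$, and so

$$\alpha_j\le x_j'\le\frac{1+\delta}{1-\delta}\,\alpha u_j\le u_j.$$

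For kinds (c) and (d) we have $0\le t_j\le1$. Hence $x'$ fits $(S'\setminus E,E)$.

Finally, $\phi_j(x_j')\le t_j\phi_j(\ell_j(\theta^*))$ for all $j$. When $t_j\le1$, this follows from convexity and $\phi_j(0)=0$. When $t_j>1$, the index is low, so $\alpha_j>0$ and $\phi_j$ is linear by (4). Equation (5) now gives $Gx'=Gx$ and $\phi(x')\le\phi(x^*)\le\phi(x)$.

If $D=0$ and $c$ is in the row space of $G$, then $Gx$ determines $\phi(x)$. We may then omit the objective component from $\Phi$ and use $q=d$. ∎

## 3 Bundles.

The bound $\lfloor q/2\rfloor$ comes from the following situation.

**Example 3.1** *Suppose that each vector of a basis $a_1,\dots,a_q$ of $\mathbb R^q$ occurs twice among the $\Phi v_j$, once inside $S$ and once outside, and that all indices are high. A small vector $e=\sum_iy_ia_i$ can be added to the sum by lowering the inner copy when $y_i<0$ and raising the outer copy when $y_i>0$. Only the second operation costs an exception. So one of $e$ and $-e$ costs at most $\lfloor q/2\rfloor$.*

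In general there are no equal vectors, or even nearly equal ones. We will use pairs that are rarely separated by a halfspace, a notion that is insensitive to conditioning.

Let $\epsilon>0$ and $k$ be constants, to be chosen later. A *bundle* is a set of $k$ disjoint pairs of indices such that every closed halfspace of $\mathbb R^p$ separates at most $\epsilon k$ of the pairs. Here a halfspace separates $\{i,j\}$ if it contains exactly one of $v_i,v_j$.

Chazelle and Welzl [7] proved that, for fixed $p\ge2$, any $2k$ points of $\mathbb R^p$ can be ordered so that every halfspace separates only $O(k^{1-1/p})$ consecutive pairs. Their theorem is stated for set systems and needs no general position. By taking alternate pairs, and $k$ large in terms of $p$ and $\epsilon$, we may assume:

$$\text{any } 2k \text{ indices can be paired to form a bundle.} \tag{7}$$

### 3.1 Thin sets

A set *splits* a bundle if it contains exactly one member of each pair. A subset of $U$ is *thin in $U$* if it splits no bundle whose indices all lie in $U$.

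**Lemma 3.2** *Every index set $U$ has at most $(n+1)^{2k}$ thin subsets, and they can be listed in polynomial time.*

*Proof.* Take any $2k$ indices of $U$. By (7), some subset of them is not the trace of a thin set. So the thin sets shatter no set of size $2k$, and by the Sauer–Shelah lemma [13] there are at most $\sum_{i<2k}\binom{|U|}{i}$ of them.

If $Y$ is thin in $U$ and $U'\subseteq U$, then $Y\cap U'$ is thin in $U'$. We can therefore introduce the indices one at a time, extend each current set in both ways, and discard the extensions that are not thin. There are $O(n^{2k})$ candidate bundles, and each can be tested by a bounded number of linear programs of bounded size. ∎

### 3.2 Random pairs

A *frame* of a finite list of vectors is a basis of its span, chosen from the list, whose parallelepiped has maximum volume. This is the barycentric spanner of [2]. By Cramer's rule, every vector of the list is a combination of the frame with coefficients in $[-1,1]$. We say that a list *covers* a vector if that vector is a combination of at most $p$ members of the list with coefficients in $[-1,1]$.

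Suppose $S$ splits a bundle. Each pair then has an *inner* member, in $S$, and an *outer* member. A *batch* consists of $\mu$ independent uniform draws of a pair from the bundle.

**Lemma 3.3** *Every bundle split by $S$ has an inner member $j$, called its center, such that the inner vectors of a batch cover $v_j$ with probability at least $1-p/\mu$.*

*Proof.* We use a leave-one-out argument, as in [11]. Make $\mu+1$ draws, and choose a frame of their inner vectors uniformly among all frames. By symmetry, the first draw belongs to it with probability at most $p/(\mu+1)$. When it does not, its inner vector is covered by the others. Now average over the outcome of the first draw. ∎

**Lemma 3.4** *Fix $s$ real functions of $w_1,\dots,w_\nu\in\mathbb R^p$, each affine in every $w_a$ separately. For each $a$, draw a pair uniformly from a prescribed bundle, independently. With probability at least $1-s\nu2^\nu\epsilon$, each function has the same sign ($-$, $0$ or $+$) for all $2^\nu$ ways of setting each $w_a$ to one of the two vectors of its pair.*

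*Proof.* Fix a function, an argument $a$, and a choice of member in each other pair. Conditional on the other draws, the function is an affine function $f$ of $w_a$. Its signs at the two members of the pair differ only if $\{f\ge0\}$ or $\{f\le0\}$ separates them, which has probability at most $2\epsilon$. There are $s\nu2^{\nu-1}$ such events. If none occurs, we can switch members one at a time without changing any sign. ∎

## 4 Construction of the list.

We now prove Theorem 2.2. The indices are divided into a bounded number of regions. In some regions $S$ is thin, and we can enumerate it exactly. In the others we replace it by a rounded basic solution. Split bundles are then used to give the error a favorable direction and to absorb it.

Define

$$N=q^2(p^3+1)^2+1,\qquad \eta=\frac{\delta}{p^4+qNp^2},\qquad C=\lceil2/\eta+2\rceil^p,$$

$$B=p(1+CqN),\qquad \mu=4pB,\qquad \nu=B\mu.$$

Section 4.3 specifies at most $s$ functions, where $s$ depends only on these constants. We take $\epsilon=1/(4s\nu2^\nu)$, and then $k\ge4\nu^2$ large enough for (7).

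Since all $v_j$ have last coordinate 1, the coefficients in any expression of one of them by others sum to 1. We will also use this elementary fact:

(∗) If $\sum_j\gamma_j=0$, then $\sum_j\gamma_jv_j$ is a nonnegative combination of differences of the vectors involved, with total weight $\frac12\sum_j|\gamma_j|$.

### 4.1 The family

Call an index set $I$ independent if its vectors are. Let $box(I)$ be the set of $j$ for which $v_j=\sum_{i\in I}\beta_iv_i$ with all $|\beta_i|\le1$. In particular, $box(\emptyset)=\emptyset$. The family $\mathcal S$ consists of all outcomes of the following choices.

1. Choose an independent set $I_0$. Partition $box(I_0)$ into at most $C$ *cells* according to the integers $\lfloor\beta_i/\eta\rfloor$, $i\in I_0$.
2. In each cell $X$ choose an independent set $I_X$, and put $X^\circ=X\cap box(I_X)$.
3. Select a thin subset of the complement of $box(I_0)$, and a thin subset of each $X\setminus X^\circ$.
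4. Choose a set $J$ of at most $2\nu$ indices, and put $W=(\bigcup_XX^\circ)\setminus J$. Form the matrix whose column for $j\in W$ is $v_j$ followed by the unit vector indicating its cell. Choose a column basis $I$. Select the indices of $W\setminus I$ that the lexicographic rule puts at their upper bound.
5. Add or delete any indices of $I\cup J$, and output the selected set.

The number of choices is bounded, and by Lemma 3.2 each is made from a polynomial list that we can compute. Hence $\mathcal S$ has size $n^{O(1)}$ and can be constructed in polynomial time.

For the rest of the section we fix $S$, $\Phi$ and $h$, and show that suitable choices exist. Randomness enters only in this existence proof.

### 4.2 The cells

Fix a center for every bundle split by $S$. Let $I_0$ index a frame of the vectors of all these centers. Every split bundle has its center in $box(I_0)$, so the trace of $S$ on the complement of $box(I_0)$ is thin. If no bundle is split, then $S\in\mathcal S$ and we are done.

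For each cell $X$, let $I_X$ index a frame of the centers of the split bundles contained in $X$. For the same reason, the trace of $S$ on $X\setminus X^\circ$ is thin. We use these traces in Step 3. Each member of $I_0$ or $I_X$ comes with a bundle of which it is the center; for $I_X$, this bundle lies in $X$.

Let $R$ be the convex hull of the following *generators*: the origin, and all vectors

$$p^2(v_i-v_{i'}),\qquad i,i'\in I_X,\quad X\text{ a cell}.$$

There are at most $Cp^2+1$ generators. By (∗),

$$p\,(v_j-v_{j'})\in R\qquad\text{whenever } j,j'\in X^\circ. \tag{8}$$

### 4.3 Sampling

Draw one batch from the bundle of each member of $I_0$. These draws form the *root group*. For each cell $X$, form $qN$ further groups, each consisting of a fresh batch for every member of $I_X$. In all there are at most $B$ batches and $\nu$ draws. Associate an argument $w_a\in\mathbb R^p$ with each draw $a$.

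Consider any $q\times q$ matrix whose columns are unit vectors or vectors $\Phi w_a$ for distinct draws $a$ of the root group. Let $\Delta$ be its determinant. Let $\rho$ be a generator of $R$, and let $\xi$ be a vector with entries in $\{0,\pm1\}$, indexed by the draws outside the root group. Let $\Delta_i$ be the determinant obtained by replacing column $i$ with

$$\Phi\Bigl(\rho+\sum_a\xi_aw_a\Bigr). \tag{9}$$

Our functions are all the $h(w_a)$, together with $\Delta$, $\Delta_i$ and $\delta\Delta\pm\Delta_i$ for all such matrices and all $\rho$, $\xi$, $i$. They are affine in each argument and are determined before the sampling. Their number has a bound $s$ independent of $n$, $k$ and $\epsilon$.

With positive probability, all of the following hold.

- (i) The pairs drawn are pairwise disjoint.
- (ii) The inner vectors of each batch cover the vector of the corresponding center.
- (iii) The sign of each function is independent of which member of each pair is used.

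Indeed, two draws intersect with probability at most $2/k$, so (i) fails with probability at most $\nu^2/k\le1/4$. By Lemma 3.3, (ii) fails with probability at most $Bp/\mu=1/4$. By Lemma 3.4, (iii) fails with probability at most $1/4$.

Fix such an outcome. Let $J$ be the set of all indices in the pairs drawn, and let $\bar w_a$ be the inner vector of draw $a$.

### 4.4 The direction of the error

Take a frame $\Phi\bar w_{a_1},\dots,\Phi\bar w_{a_{q'}}$ of the images of the inner vectors of the root group. Complete it to a basis of $\mathbb R^q$ with unit vectors. For $v\in\mathbb R^p$, let $f_i(v)$ be the $i$-th coordinate of $\Phi v$ in this basis.

We have $|f_i|\le1$ on the inner vectors of the root group. By (ii), $|f_i|\le p$ on the vectors of $I_0$. Therefore

$$|f_i(v_j-v_{j'})|\le\eta p^2\qquad\text{for } j,j' \text{ in the same cell}. \tag{10}$$

For $i>q'$, the same reasoning shows that $f_i$ vanishes on all vectors of $box(I_0)$. Put $\omega_i=\max_{\rho\in R}|f_i(\rho)|$. By (10), $\omega_i\le\eta p^4$.

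**Lemma 4.1** *There is a vector $\xi$ as in Section 4.3, with $\sum_a\xi_a=0$, such that $e=\sum_a\xi_a\bar w_a$ has the following property. For every $i$ and every $\rho\in R$, the number $f_i(\rho\pm e)$ has the sign of $\pm f_i(e)$ and absolute value at most $\delta$.*

*Proof.* Suppose $\omega_i>0$. Then some cell $X$ has $j,j'\in I_X$ with $|f_i(v_j-v_{j'})|=\omega_i/p^2$. By (ii), every group of $X$ covers both $v_j$ and $v_{j'}$. By (∗), every such group therefore contains draws $a,a'$ with

$$|f_i(\bar w_a-\bar w_{a'})|\ge\omega_i/p^3.$$

Reserve $N$ groups of $X$ for $i$, using different groups for different $i$. In each reserved group, set $(\xi_a,\xi_{a'})=\pm(1,-1)$ with an independent random sign. Set all other entries of $\xi$ to zero.

Erdős [8] proved that if $N$ real numbers have absolute value at least 1, then at most $\binom N{\lfloor N/2\rfloor}\le2^N/\sqrt N$ of their signed sums lie in any open interval of length 2. Condition on the signs not reserved for $i$, and rescale by $p^3/\omega_i$. A closed interval of length $2p^3$ is covered by $p^3+1$ open intervals of length 2, so

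$$\Pr\bigl[\,|f_i(e)|\le\omega_i\,\bigr]\le\frac{p^3+1}{\sqrt N}<\frac1q.$$

Thus some choice of signs gives $|f_i(e)|>\omega_i$ whenever $\omega_i>0$. This proves the assertion about signs, which is immediate when $\omega_i=0$.

Finally, $e$ is a sum of at most $qN$ differences within cells. Hence $|f_i(\rho\pm e)|\le\eta p^4+qN\eta p^2=\delta$. ∎

By (iii), the two members of each pair drawn are both high or both low. Call $i\le q'$ *costly* if draw $a_i$ is high and $f_i(e)>0$, or if it is low and $f_i(e)<0$. No $i$ is costly for both $e$ and $-e$. Replacing $\xi$ by $-\xi$ if necessary, we may assume that at most $\lfloor q/2\rfloor$ coordinates are costly.

Now select a member $j(a)$ of each pair. Take the outer member if $\xi_a=-1$, or if $a=a_i$ is high and $f_i(e)>0$. Take the inner member in all other cases. Put $w_a=v_{j(a)}$.

**Lemma 4.2** *For every $\rho\in R$ there are numbers $\zeta_i\in[-\delta,\delta]$, each with the sign of $f_i(e)$, such that*

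$$\Phi\Bigl(\rho+\sum_a\xi_aw_a\Bigr)=\sum_{i\le q'}\zeta_i\,\Phi w_{a_i}. \tag{11}$$

*Proof.* First let $\rho$ be a generator. Consider the matrix with columns $\Phi w_{a_1},\dots,\Phi w_{a_{q'}}$ and the unit vectors used above. By (iii), its determinant $\Delta$ is still nonzero. The coordinates of (9) in this basis are the ratios $\Delta_i/\Delta$.

The sign of such a ratio, and whether its absolute value is at most $\delta$, are determined by the signs of $\Delta$, $\Delta_i$ and $\delta\Delta\pm\Delta_i$. By (iii), these are the same as for the inner vectors, where Lemma 4.1 applies. For $i>q'$ we have $f_i(e)=0$, so the coordinates along the unit vectors vanish.

This proves the lemma for generators. The general case follows by taking convex combinations. ∎

### 4.5 Rounding

With $W$ as in Step 4, consider the system

$$\sum_{j\in W}z_jv_j=\sum_{j\in S\cap W}v_j,\qquad \sum_{j\in W\cap X}z_j=|S\cap W\cap X|\ \ \text{for all cells } X,\qquad 0\le z\le1.$$

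It is feasible. Let $z$ and $I$ be given by Lemma 2.1, and let $t$ be the number of fractional entries of $z$. A cell that contains a fractional entry contains at least two, so at most $t/2$ cells contain one. The fractional columns are independent, so $t\le p+t/2$, that is, $t\le2p$.

Round the fractional entries, keeping the sum in each cell, to obtain a $\{0,1\}$-vector $\hat z$. By (∗), the vector

$$\rho=\sum_{j\in W}(z_j-\hat z_j)v_j$$

is a nonnegative combination of differences within the sets $X^\circ$, with total weight at most $p$. Hence $\rho\in R$ by (8).

Form $S'$ from $S$ in two steps. First replace $S\cap W$ by $supp(\hat z)$. Then delete $j(a)$ when $\xi_a=1$, and add $j(a)$ when $\xi_a=-1$. These operations do not interfere, by (i) and because $J\cap W=\emptyset$. The set $S'$ is an outcome of Steps 1–5. It satisfies $|S'|=|S|$ and

$$\sum_{j\in S}v_j-\sum_{j\in S'}v_j=\rho+\sum_a\xi_aw_a.$$

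Apply Lemma 4.2, put $y_{j(a_i)}=\zeta_i$, and set all other $y_j$ to zero. Then (5) holds.

The members of the root pairs have the same status in $S'$ as in $S$. So by the choice of $j(a_i)$, each nonzero $y_j$ is of one of the kinds (a)–(d), and kinds (c) and (d) correspond exactly to the costly coordinates. This proves Theorem 2.2. ∎

## 5 Lower bounds.

For each of the two combinatorial constraints we build a gadget with two affine functions $L_1,L_2$. For a yes-instance of an NP-complete problem, both vanish at some point obeying the constraint. For a no-instance, $\max(L_1,L_2)\ge1$ at every such point.

### 5.1 The cardinality constraint

As in [4], we are given positive integers $a_1,\dots,a_{2k}$ and an integer $\sigma$, and must decide whether some $k$ of them sum to $\sigma$. Take $H>\max_ja_j$, and for $x\in[0,1]^{2k}$ put

$$L_1=kH+\sigma-\sum_j(H+a_j)x_j,\qquad L_2=kH-\sigma-\sum_j(H-a_j)x_j.$$

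Both vanish at the incidence vector of a solution. Both are decreasing in every variable. So if $supp(x)\subseteq Y$ and $|Y|=k$, then

$$\max(L_1,L_2)\ge\Bigl|\sigma-\sum_{j\in Y}a_j\Bigr|. \tag{12}$$

This gives the required gadget for the constraint $|supp(x)|\le k$.

### 5.2 Minimum transaction levels

Fix $0<\alpha<1$. Take a subset sum instance with positive integers $a_1,\dots,a_k$ and target $0\le\sigma\le\sum_ia_i$. Use variables $x_i,x_i'\in\{0\}\cup[\alpha,1]$, and put

$$t_i=x_i+x_i'-\alpha,\qquad e=\tau\Bigl(\sum_ia_ix_i-\alpha\sigma\Bigr),$$

$$L_1=\sum_i\gamma^it_i+e,\qquad L_2=-\sum_ii\gamma^it_i-(k+1)e.$$

Here $\gamma=\alpha/20$ and $\tau=\alpha\gamma^k/\bigl(4(k+1)\sum_ia_i\bigr)$. Each $t_i$ equals $-\alpha$ or lies in $[0,2]$, and $(k+1)|e|\le\alpha\gamma^k/4$.

**Lemma 5.1** *If the subset sum instance has a solution, then $L_1=L_2=0$ at some point. Conversely, if $L_1\le0$ and $L_2\le0$ at some point, then it has a solution.*

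*Proof.* Given a solution, set $(x_i,x_i')=(\alpha,0)$ for its members and $(0,\alpha)$ for the other indices.

Conversely, let $L_1,L_2\le0$, and suppose that $i$ is the first index with $t_i=-\alpha$. Then

$$
\begin{aligned}
(i-1)L_1+L_2&=\sum_j(i-1-j)\gamma^jt_j+(i-2-k)e\\
&\ge\alpha\gamma^i-2\gamma^i\sum_{l\ge1}(l+1)\gamma^l-\frac{\alpha\gamma^k}4\ \ge\ \frac{\alpha\gamma^i}2,
\end{aligned}
$$

because $2\sum_{l\ge1}(l+1)\gamma^l\le5\gamma=\alpha/4$. This is a contradiction, so all $t_i\ge0$.

Now $(k+1)L_1+L_2=\sum_j(k+1-j)\gamma^jt_j\le0$ forces $t=0$, and then $L_1,L_2\le0$ force $e=0$. Thus $x_i\in\{0,\alpha\}$ for all $i$, and $\sum_ia_ix_i=\alpha\sigma$. ∎

For a no-instance, the minimum of $\max(L_1,L_2)$ is positive. It is the value of a linear program of polynomial size, obtained by fixing the support. After multiplying both functions by a suitable integer of polynomial length, it is at least 1.

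### 5.3 Proof of Theorem 1.3

Take $g$ copies of either gadget, on disjoint variables. For the first gadget set $K=gk$, and for the second set $K=n$. In a solution with $g-1$ exceptions, some copy obeys its own combinatorial constraint.

There are $2g\le m+r+1$ affine functions. Impose up to $m$ of them as constraints $L\le0$. Put up to $r$ others in the objective as terms $\Lambda L^2$. If one function $L_0$ remains, add it to the objective; otherwise let $L_0=0$. Choose $\Lambda\ge1+\max|L_0|$, the maximum being over the unit cube. Up to a constant, the objective has the form required in QMIP, with $D=0$.

A yes-instance has a feasible solution of value 0. For a no-instance, every solution with $g-1$ exceptions makes some function at least 1. That function is not one of the constraints, so the value is at least 1. This proves part 2.

For part 1, take $g$ copies of the first gadget with $a_j=2^j$. Let the linear parts of the first $d$ functions be the rows of $G$. Let $c$ be the linear part of the remaining function, or zero if there is none. These data do not involve $\sigma$.

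For a $k$-set $Y$, let $x$ be its incidence vector in every copy, and put $\sigma=\sum_{j\in Y}a_j$. If $Gx'=Gx$ and $c^Tx'\le c^Tx$, then all the functions are nonpositive at $x'$. Suppose $x'$ fits a pattern with $|T|\le gk$ and $|E|<g$. In some copy, $T\cup E$ has at most $k$ indices. By (12), every $k$-set containing them has sum $\sigma$, and so equals $Y$. Hence these indices are exactly $Y$.

One pattern can therefore serve at most $g$ of the $\binom{2k}k$ sets $Y$. ∎

## 6 Further remarks.

**Sparsest solutions.** Take $\phi=0$ and all $\alpha_j=0$. Theorem 1.1 then approximates the least support of a solution of $d$ linear equations with $0\le x\le u$ within an additive $\lfloor d/2\rfloor$, in polynomial time for fixed $d$. For $d\ge2$, any smaller additive error is NP-hard. To see this, impose the functions of $\lfloor d/2\rfloor$ copies of the first gadget as equations.

**The assumptions.** The condition $\alpha<1$ cannot be dropped. If $\alpha_j=u_j$, then $d$ copies of a subset sum equation remain NP-hard with $d-1$ exceptions. The other condition in (4) is used only when a low variable is increased. We have not determined the exact threshold when a variable may have both a minimum level and a strictly convex cost.

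**The exponent.** We do not know whether the exponent in Theorem 1.1 can be made polynomial in $d$.
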